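\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Step}[2]{\par\medskip\noindent\textbf{Step #1.} \emph{#2}\ }

\title{Parabolic Stochastic Integrodifferential Systems with Nonlocal Conditions: a Sharp Peano Theorem and Approximate Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a stochastic integrodifferential control system in a Hilbert space whose initial state is an integral over the whole trajectory. Such a system may have no adapted solution. We therefore construct anticipating solutions, for which the stochastic integral is the almost sure limit of its dyadic It\^o sums. The noise is of trace class, the memory kernel is $C^1$, and the semigroup is analytic with $\|T(t)\|_{HS}^2=O(t^{-b})$, $0\le b<1$. The drift and the nonlocal integrand are bounded and merely continuous in the state. We prove that a solution exists for every adapted control if the noise coefficient is bounded, H\"older in time, and H\"older in the state with exponent $\gamma>(1+b)/2$. For $0<b<1$ this is optimal: at $\gamma=(1+b)/2$ there are uncontrolled systems, driven by one Brownian motion, that almost surely have no solution. For the one-dimensional heat operator with memory and general coefficients, the threshold is $3/4$. Above the threshold, if the linear part is approximately controllable on every short interval, then every square integrable target can be approached by some solution corresponding to an adapted control.
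\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification:}} 60H15, 60H20, 45D05, 93B05.

\section{Introduction}

We consider the nonlocal stochastic integrodifferential system
\begin{equation}\label{sys}
\begin{cases}
\mathrm d\vartheta(t)=\Big[A\vartheta(t)+\displaystyle\int_0^t\Pi(t-s)\vartheta(s)\dd s+\mathsf Cu(t)+f(t,\vartheta(t))\Big]\mathrm dt+g(t,\vartheta(t))\dd W(t),\quad t\in J,\\[2mm]
\vartheta(0)=h(\vartheta):=\displaystyle\int_0^1\zeta(s,\vartheta(s))\dd s.
\end{cases}
\end{equation}
Here $J=[0,1]$; other horizons reduce to this one by scaling. The state, the noise and the control take values in real separable Hilbert spaces $\HH$, $\mathbb Y$ and $\mathbb U$. The operator $A$ generates a semigroup $T(t)$ on $\HH$, the operators $\Pi(t)$ are defined on $\mathcal D(A)$, and $\mathsf C:\mathbb U\to\HH$ is bounded and linear. Controls belong to the space $L^2_{\mathcal F}(J,\mathbb U)$ of adapted square integrable processes.

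Nonlocal Cauchy problems for evolution equations go back to Byszewski \cite{Bys}. Liang, Liu and Xiao \cite{LLX} treated deterministic problems whose nonlocal term is neither compact nor Lipschitz. Following Ding and Li \cite{DL}, Ly et al.\ \cite{Ly} sought existence and approximate controllability for \eqref{sys} from three ingredients: continuity of $f,g,\zeta$ with growth bounds, compactness of Grimmer's resolvent operator \cite{Gri}, and Schauder's theorem.

Two obstacles stand in the way. First, a compact operator on $\HH$ does not act compactly on $L^2(\Omega,\HH)$, so Schauder's theorem cannot be used there on this ground. Second, $h(\vartheta)$ depends on the future of the noise. As a result, even a scalar equation with smooth bounded coefficients can fail to have an adapted solution for every control (Remark \ref{noadapted}). System \eqref{sys} is an anticipating problem.

Anticipating boundary value problems were studied in finite dimension by Ocone and Pardoux \cite{OP} and by Nualart and Pardoux \cite{NP}; see \cite{BC} for recent work. The usual methods substitute a random initial value into a stochastic flow, or use rough paths \cite{CFV}. In infinite dimension, Mohammed and Zhang \cite{MZ} proved a substitution theorem for linear noise, and Esquivel and Weber \cite{EW} recently constructed a flow for the Allen--Cahn equation with a smooth noise coefficient. These methods need an initial value problem that is well posed path by path. When $f$ is only continuous and $g$ only H\"older, uniqueness can fail and no flow is available.

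We determine how much regularity of $g$ the program of \cite{Ly} requires. Assume that $T$ is analytic with $\|T(t)\|^2_{HS}=O(t^{-b})$, $0\le b<1$, that $\Pi$ is $C^1$, that $f,\zeta$ are bounded Carath\'eodory functions, and that $g$ is bounded, H\"older in time and $\gamma$-H\"older in the state. Solutions are understood as in Definition \ref{mild} and need not be adapted or unique. Our results are the following.
\begin{itemize}
\item If $\gamma>(1+b)/2$, then \eqref{sys} has a solution on the given probability space for every adapted control (Theorem \ref{exist}). In finite dimension the condition reads $\gamma>1/2$.
\item If $0<b<1$ and $\gamma=(1+b)/2$, the uncontrolled system can almost surely have no solution (Theorem \ref{sharp}). Thus continuity and a compact resolvent operator do not suffice, even for anticipating solutions.
\item If $\gamma>(1+b)/2$ and the linear part is approximately controllable on every short interval, then \eqref{sys} is approximately controllable by adapted controls. No weaker assumption on the linear part gives this conclusion for all such coefficients (Theorem \ref{control}).
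\end{itemize}

The exponent can be guessed as follows. In time $\tau$, a bounded drift moves the state by $\tau$ within about $\tau^{-b}$ undamped directions. It can therefore select among $\exp(\tau^{-1-b})$ trajectories, whose stochastic integrals differ by Gaussian variables of size $\tau^\gamma$. The nonlocal condition lets the drift know the noise, and the best selection gains $\tau^{\gamma-(1+b)/2}$. These gains have to be summable over dyadic $\tau$.

The main tool is Proposition \ref{key}, an estimate for the Euler scheme that holds simultaneously for all bounded anticipating drifts and initial values. Its proof combines chaining over predictable covers \cite{RST} with the squeezing argument used for attractors \cite{EFNT}. Estimates that are uniform over a class of paths are also central to Davie's work \cite{Dav}. Here the covers at each scale are built from the chaining bound at the finer scales, so no Lipschitz condition is needed.

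Section \ref{prel} contains preliminaries. Section \ref{sec:ex} proves existence and its optimality, Section \ref{sec:co} treats controllability, and Section \ref{sec:exa} gives an example.

\section{Preliminary results}\label{prel}

The letter $c$ denotes deterministic constants that may change from line to line, and $*$ denotes convolution on $[0,t]$. We write $[F]_{\alpha,I}$ for the H\"older seminorm on an interval $I$, and $\|F\|_\alpha=\|F\|_\infty+[F]_{\alpha,J}$.

\subsection{Wiener process}

Let $W$ be a $\mathbb Y$-valued Wiener process with trace class covariance $\mathcal Q\ne0$ on a complete space $(\Omega,\mathcal F,\PP)$. Let $(\mathcal F_t)$ be its augmented filtration, with $\mathcal F=\mathcal F_1$.

Put $\tau_j=2^{-j}$ and $[t]_j=\tau_j\lfloor t/\tau_j\rfloor$. A \emph{cell of level $j$} is a dyadic interval $I=[t_I,t_I+\tau_j)\subset J$. For a fixed $\alpha\in(0,1/4]$, set $|F|_I=\tau_j^\alpha[F]_{\alpha,I}$. This seminorm dominates the oscillation of $F$ on $I$. If $I',I''$ are the halves of $I$ and $F$ is continuous, then
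\begin{equation}\label{halves}
|F|_I\le2^\alpha\big(|F|_{I'}+|F|_{I''}\big).
\end{equation}
The integral of an $\mathcal L(\mathbb Y,\HH)$-valued step function against $W$ is a finite sum, so it is defined path by path.

\begin{lemma}\label{bdg}
Let $\phi$ be an adapted step process on a cell $I$ of level $j$, with $\|\phi\|\le r$. For $q\ge8$, the $L^q(\Omega)$ norm of $|\int\phi\dd W|_I$ is at most $cr\sqrt{q\tau_j}$, where $c$ depends only on $\alpha$ and $\operatorname{Tr}\mathcal Q$.
\end{lemma}

\begin{proof}
By the Burkholder--Davis--Gundy inequality, the increment over a cell of level $j+k$ has $L^q$ norm at most $cr\sqrt{q\tau_{j+k}}$. Kolmogorov's dyadic argument gives the bound $cr\sqrt{q\tau_j}\sum_{k\ge0}2^{k(\alpha+1/q-1/2)}$.
\end{proof}

We also use measurable projection and selection \cite[Theorems III.22 and III.23]{CV}. If $S$ is Polish and $B\in\mathcal F\otimes\mathcal B(S)$, then the projection of $B$ on $\Omega$ belongs to $\mathcal F$, and on this projection there is a measurable map whose graph lies in $B$.

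\subsection{Integrodifferential equation}

We give $\mathcal D(A)$ the graph norm and assume throughout:
\begin{enumerate}
\item[\textbf{(R1)}] $A$ generates an analytic semigroup $T$, and for some $b\in[0,1)$ its Hilbert--Schmidt norm satisfies $\|T(t)\|_{HS}^2\le ct^{-b}$ for $0<t\le1$.
\item[\textbf{(R2)}] $\Pi(t)\in\mathcal L(\mathcal D(A),\HH)$, and $\Pi(\cdot)y\in C^1(J,\HH)$ for each $y\in\mathcal D(A)$.
\end{enumerate}
Let $M=\sup_J\|T(t)\|$. If $A$ is self-adjoint with an orthonormal basis of eigenvectors and eigenvalues $-\lambda_k$, where $\lambda_k\asymp k^{1/b}$ and $0<b<1$, then (R1) holds. In finite dimension it holds with $b=0$.

For $G\in C^\alpha(J,\HH)$, consider the linear equation in integrated form:
\begin{equation}\label{lin}
X=AZ+\Pi*Z+G,\qquad X\in C(J,\HH),\quad Z:=1*X\in C(J,\mathcal D(A)).
\end{equation}
When $\Pi=0$, its unique solution is
\begin{equation}\label{T}
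\mathcal TG(t)=T(t)G(t)+\int_0^tAT(t-s)\big(G(s)-G(t)\big)\dd s,
\end{equation}
and $\|\mathcal TG-T(\cdot)G(0)\|_\alpha\le c\|G\|_\alpha$; see \cite[Section 4.3]{Paz}. We write $\int_s^tT(t-r)\dd G(r)$ for $\mathcal T\big(G(s+\cdot)-G(s)\big)(t-s)$. By uniqueness,
\[
\mathcal TG(t)=T(t-s)\mathcal TG(s)+\int_s^tT(t-r)\dd G(r).
\]
By \eqref{T}, there is a constant $c_0$ such that, for every cell $I$,
\begin{equation}\label{young}
\sup_{t\in I}\Big\|\int_{t_I}^tT(t-r)\dd G(r)\Big\|\le c_0|G|_I.
\end{equation}

\begin{lemma}\label{linear}
Equation \eqref{lin} has a unique solution $X=\mathcal RG$, and $X|_{[0,t]}$ depends only on $G|_{[0,t]}$. Moreover:
\begin{enumerate}
\item[(i)] $\mathcal RG=\mathcal T(G+1*v)$ for some $v$ with $\|v\|_\infty\le c\|G\|_\alpha$. Hence $\|\mathcal RG-T(\cdot)G(0)\|_\alpha\le c\|G\|_\alpha$.
\item[(ii)] As $G$ ranges over a bounded subset of $C^\alpha$, the functions $\mathcal RG-T(\cdot)G(0)$ form a precompact set in $C(J,\HH)$, and the functions $\mathcal RG$ form a precompact set in $C([\delta,1],\HH)$ for each $\delta>0$.
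\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Pi*Z=1*v$ with $v=\Pi(0)Z+\Pi'*Z$. Thus \eqref{lin} is equivalent to
\[
X=\mathcal T(G+1*v),\qquad Z=T*G+1*T*v,\qquad v=\Pi(0)Z+\Pi'*Z.
\]
Here $\|T*G\|_{C(J,\mathcal D(A))}\le c\|G\|_\alpha$. Since $A(1*T*v)=T*v-1*v$, we also have $\|(1*T*v)(t)\|_{\mathcal D(A)}\le c\int_0^t\|v\|$. The last two equations therefore form a Volterra equation for $v\in C(J,\HH)$. Picard iteration gives existence, uniqueness, causality and (i).

By \eqref{T}, $\mathcal RG(t)-T(t)G(0)$ is bounded in $\mathcal D((\lambda-A)^{\alpha/2})$ for a large fixed $\lambda$. This space embeds compactly in $\HH$, because $T$ is compact. The Arzel\`a--Ascoli theorem gives (ii).
\end{proof}

For constant $G=x$, $\mathcal RG(t)=\Re(t)x$ is Grimmer's resolvent operator \cite{Gri}. By Fubini's theorem, $\mathcal R(1*q)=\Re*q$ for $q\in L^2(J,\HH)$. In particular the response $z_u=\Re*\mathsf Cu$ to a control is adapted, and
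\begin{equation}\label{zu}
[z_u]_{\alpha,[0,t]}\le c\|u\|_{L^2(0,t)}.
\end{equation}

\section{Existence of mild solutions of system \eqref{sys}}\label{sec:ex}

We make the following assumptions on the nonlinear terms.
\begin{enumerate}
\item[\textbf{(H1)}] $f,\zeta:J\times\HH\to\HH$ are bounded, measurable in $t$ and continuous in the state.
\item[\textbf{(H2)}] $g:J\times\HH\to\mathcal L(\mathbb Y,\HH)$ is bounded, and for some $L>0$ and $\varrho,\gamma\in(0,1]$,
\[
\|g(t,x)-g(s,y)\|\le L\big(|t-s|^\varrho+\|x-y\|^\gamma\big).
\]
\end{enumerate}
The dyadic It\^o sums of a path $\vartheta$ are
\[
S_m(\vartheta)(t)=\int_0^tg\big([s]_m,\vartheta([s]_m)\big)\dd W(s).
\]

\begin{definition}\label{mild}
A path $\vartheta\in C(J,\HH)$ \emph{solves \eqref{sys} at $\omega$} if $S_m(\vartheta)$ converges uniformly to a H\"older continuous function $F$ and
\begin{equation}\label{eq}
\vartheta=z_u+\mathcal R\big(h(\vartheta)+1*f(\cdot,\vartheta)+F\big).
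\end{equation}
A \emph{mild solution} is an $\mathcal F_1$-measurable random element of $C(J,\HH)$ that solves \eqref{sys} at almost every $\omega$.
\end{definition}

The function $F$ is the pathwise It\^o integral in the sense of F\"ollmer \cite{Fol}. If $\vartheta$ is adapted, then $F$ is the usual It\^o integral, and by the stochastic Fubini theorem \eqref{eq} is the usual variation of constants formula. The next remark shows why adaptedness cannot be required.

\begin{remark}\label{noadapted}
Take $\HH=\mathbb R$, a standard Brownian motion $W$, $A=\Pi=f=0$, $g=\mathsf C=1$ and $\zeta(s,x)=\tanh x$. These data satisfy the continuity and growth conditions placed on $f,g,\zeta$ in \cite{Ly}. An adapted solution would be $\vartheta=x+1*u+W$ with $x$ deterministic. Its law is absolutely continuous with respect to that of $x+W$ \cite[Theorem 7.4]{LS}. Given the bridge $W(s)-sW(1)$, the variable $h(x+W)$ is strictly increasing in $W(1)$, so it has no atom. Hence $\PP(h(\vartheta)=x)=0$, and no control admits an adapted solution.
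\end{remark}

\begin{theorem}\label{exist}
Assume (R1), (R2), (H1) and (H2) with $\gamma>(1+b)/2$. Then \eqref{sys} has a mild solution for every $u\in L^2_{\mathcal F}(J,\mathbb U)$. It can be chosen so that, almost surely,
\begin{equation}\label{bounds}
\|F\|_\alpha\le\Gamma,\qquad\|F(t)-S_m(\vartheta)(t)\|\le\Gamma\big(1+\|u\|_{L^2(0,t)}\big)2^{-\kappa m}\quad(t\in J)
\end{equation}
for all $m\ge1$. Here $\alpha,\kappa>0$ depend only on $b,\gamma,\varrho$, and $\Gamma=\Gamma_u$ is a random variable with $\sup_u\E\Gamma_u^p<\infty$ for every $p\ge1$.
\end{theorem}

Since $g$ is bounded, we may lower $\gamma$ and assume $(1+b)/2<\gamma<1$. We fix $\beta$ and $\alpha$ with
\begin{equation}\label{exponents}
1-\gamma<\beta<\frac{1-b}2,\qquad\beta+\gamma=1+2\alpha.
\end{equation}
Then $0<2\alpha<\beta<1/2$.

\subsection{An estimate for all anticipating inputs}

Fix an integer $n\ge1$, a number $K\ge1$ and an adapted process $z$ with paths in $C^\alpha(J,\HH)$. For a path $X$ put
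\[
g_m(X)(t)=g\big([t]_m,(z+X)([t]_m)\big),\qquad F_m(X)=\int_0^{\cdot} g_m(X)\dd W=S_m(z+X).
\]
If $X$ is given only on a cell of level at most $m$, the increments of $F_m(X)$ on that cell are still defined. Let $\mathcal S_{n,K}(\omega)$ be the set of all $X\in C(J,\HH)$ such that $\|X\|_\infty\le K$ and
\[
X=\mathcal T\big(X(0)+1*v+F_n(X)\big)\quad\text{for some measurable $v$ with }\|v\|_\infty\le K.
\]
Both $X(0)$ and $v$ may depend on $\omega$ in any way.

\begin{proposition}\label{key}
Under the assumptions of Theorem \ref{exist}, there is a random variable $\Lambda_{n,K}\ge1$, each of whose moments is bounded independently of $n$, $K$ and $z$, with the following property. Almost surely, for all $X\in\mathcal S_{n,K}$, $1\le m\le n$ and $t\in J$,
\begin{align}
\|F_n(X)\|_\alpha&\le\Lambda_{n,K}K^\gamma,\label{key1}\\
\|F_n(X)(t)-F_m(X)(t)\|&\le\Lambda_{n,K}K\big(1+[z]_{\alpha,[0,t]}\big)2^{-\kappa m}.\label{key2}
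\end{align}
\end{proposition}

We will compare $X$ with finitely many adapted processes. In this subsection, constants do not depend on $n,m,K,z$.

Let $B$ be the closed unit ball of $\HH$. The Gaussian width of $T(\tau_j)B$ is at most $\|T(\tau_j)\|_{HS}$. By Sudakov's inequality \cite[Theorem 3.18]{LT}, a set of Gaussian width $w$ has an $\varepsilon$-net of cardinality at most $\exp(cw^2/\varepsilon^2)$. Hence $T(\tau_j)B$ has a $\frac14$-net $D_j$ with $\log\#D_j\le c\tau_j^{-b}$. Put
\[
a=8(M+1),\qquad r_i=aK2^{-i}.
\]
Let $1\le j\le n$, let $s_0$ be the left endpoint of a cell of level $j$, and put $s_i=s_0+i\tau_j$. To a word $(d_1,\dots,d_j)\in D_j^j$ we attach the \emph{test process} $Y$ on $[s_0,s_{j+1})\cap[0,1)$ defined by $Y(s_0)=0$ and
\begin{align*}
Y(t)&=T(t-s_i)Y(s_i)+\int_{s_i}^tT(t-r)\dd F_n(Y)(r),&&s_i\le t<s_{i+1},\\
Y(s_{i+1})&=Y(s_{i+1}-)+r_id_{i+1},&&0\le i<j.
\end{align*}
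These formulas determine $Y$ recursively on the cells of level $n$, and $Y$ is adapted. For a cell $I$ of level $j$, let $\mathcal Y(I)$ consist of the restrictions to $I$ of the test processes of level $j$ whose domain contains $I$. Then
\begin{equation}\label{count}
\#\mathcal Y(I)\le(j+1)(\#D_j)^j\le\exp(cj\tau_j^{-b}).
\end{equation}
For $2\le j\le m\le n$, let $\hat I$ be the cell of level $j-1$ containing $I$. Let $\Phi_m(I)$ be the set of differences of two members of
\[
\{0\}\cup\big\{g_m(Y)|_I,\ g_n(Y)|_I:\ Y\in\mathcal Y(I)\cup\mathcal Y(\hat I)\big\}.
\]

\begin{lemma}\label{union}
For $1\le m\le n$ there is a random variable $\Lambda_m\ge1+[W]_{\beta,J}$, with moments bounded independently of $m,n,K,z$, such that
\[
\Big|\int\mathbf 1_{[0,t]}\,\phi\dd W\Big|_I\le\Lambda_m\tau_j^\beta\Big(\sup_{I\cap[0,t]}\|\phi\|+\tau_j\Big)
\]
for all cells $I$ of level $j\in[2,m]$, all $\phi\in\Phi_m(I)$ and all $t\in[t_I,1]$.
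\end{lemma}

\begin{proof}
Consider the thresholds $r=2^i\tau_j$, $i\ge0$, up to the first one that exceeds $2\sup\|g\|$. The truncation $\phi^r=\phi\mathbf 1_{\{\|\phi\|\le r\}}$ is adapted. Let $\mu_j$ be the maximum of $r^{-1}|\int\phi^r\dd W|_I$ over all triples $(I,\phi,r)$ of level $j$. By \eqref{count} there are at most $\exp(cj\tau_j^{-b})$ triples. Lemma \ref{bdg} with $q=8+p+j\tau_j^{-b}$ gives
\[
\|\mu_j\|_{L^p}\le\|\mu_j\|_{L^q}\le c\sqrt{q\tau_j}\le c\sqrt{pj}\,\tau_j^{(1-b)/2}.
\]
By \eqref{exponents}, $\Lambda_m=1+[W]_{\beta,J}+2\sum_{j=2}^m\tau_j^{-\beta}\mu_j$ has bounded moments. Given $\omega,\phi,t$, take the least threshold $r\ge\sup_{I\cap[0,t]}\|\phi\|$. Then $\phi=\phi^r$ on $I\cap[0,t]$, and the inequality follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Fix $\omega$ and $X\in\mathcal S_{n,K}(\omega)$. Put $\sigma_j=4j\tau_j$. A cell $I$ of level $j\ge4$ is \emph{admissible} if $t_I\ge\sigma_j$. Subcells of admissible cells are admissible. A \emph{shadow} on $I$ is a process $Y_I\in\mathcal Y(I)$ with
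\[
\sup_I\|X-Y_I\|\le(M+1)aK\tau_j.
\]

\Step1{Shadows at finer levels control the noise.}
Let $4\le j\le m\le n$, and let $I$ be a cell of level $j$. Suppose that every subcell of $I$ with level in $(j,m]$ has a shadow. We claim that, for every $Y\in\mathcal Y(I)$,
\begin{equation}\label{chain}
|F_m(X)-F_m(Y)|_I\le c_1\Lambda_m\tau_j^\beta(\rho+K\tau_j)^\gamma,\qquad\rho:=\sup_I\|X-Y\|.
\end{equation}
If $j=m$, the integrand is constant on $I$ with norm at most $L\rho^\gamma$, and $|W|_I\le\Lambda_m\tau_j^\beta$. This gives \eqref{chain}.

If $j<m$, pass from $Y$ to the shadows on the halves of $I$, then to the shadows on their halves, and so on down to level $m$, and finally to $X$. By Lemma \ref{union} and (H2), each of the first two differences contributes at most $c\Lambda_m\tau_j^\beta(\rho+K\tau_j)^\gamma$. Each later difference, on a cell of level $i$, has seminorm at most $c\Lambda_mK^\gamma\tau_i^{\beta+\gamma}$ there. For the last differences this follows from the case $j=m$. By \eqref{halves} and \eqref{exponents}, the later differences contribute at most
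\[
c\Lambda_mK^\gamma\sum_{i>j}2^{(1+\alpha)(i-j)}\tau_i^{1+2\alpha}\le c\Lambda_mK^\gamma\tau_j^{\beta+\gamma}.
\]
This proves \eqref{chain}.

\Step2{Shadows exist.}
Let $j_0$ be the least integer $j\ge4$ with $c_0c_1\Lambda_n\tau_j^{2\alpha}\le1/a$. It does not depend on $X$, and $2^{j_0}\le c\Lambda_n^{1/(2\alpha)}$. We show by downward induction that every admissible cell of level $j\in[j_0,n]$ has a shadow.

Assume this for all levels in $(j,n]$, which is no assumption when $j=n$. Let $I$ be admissible of level $j$, and put $s_0=t_I-j\tau_j$. Since $s_0\ge3j\tau_j\ge\sigma_{j+1}$, Step 1 applies with $m=n$ to each cell $I_i=[s_i,s_{i+1})$, $0\le i\le j$. We choose the letters of a test process $Y$ one at a time so that $\Delta=X-Y$ satisfies $\|\Delta(s_i)\|\le r_i$. This holds for $i=0$, since $\|X(s_0)\|\le K$.

Suppose that it holds for $i$. The letters already chosen determine $Y$ on $I_i$. Let $\rho=\sup_{I_i}\|\Delta\|$. We have $(\rho+K\tau_j)^\gamma\le\tau_j^{\gamma-1}(\rho+K\tau_j)$ and $K\tau_j\le r_i/a$. Hence \eqref{young}, \eqref{chain} and the choice of $j_0$ give, for $t\in I_i$,
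\begin{equation}\label{squeeze}
\|\Delta(t)-T(t-s_i)\Delta(s_i)\|\le MK\tau_j+\frac{\rho+K\tau_j}a\le\frac{r_i}8+\frac\rho a.
\end{equation}
It follows that $\rho\le(M+\frac18)r_i+\rho/a$, and so $\rho\le(M+1)r_i$. The right side of \eqref{squeeze} is therefore at most $r_i/4$. If $i<j$, choose $d_{i+1}\in D_j$ with $\|T(\tau_j)\Delta(s_i)-r_id_{i+1}\|\le r_i/4$. Then $\|\Delta(s_{i+1})\|\le r_i/2=r_{i+1}$. If $i=j$, then $I_j=I$, and the bound $\rho\le(M+1)r_j$ says that $Y$ is a shadow on $I$.

\Step3{The H\"older bound.}
Let $m\le n$. If $I$ is admissible of level $j\in[j_0,m]$, apply \eqref{chain} with $Y=Y_I$ and Lemma \ref{union} with $\phi=g_m(Y_I)$. This gives
\[
|F_m(X)|_I\le c\Lambda_mK^\gamma\tau_j^\beta.
\]
The same bound holds on every cell of level $j\ge m$, where the integrand is constant.

For $j_0\le j\le m$, the interval $[0,\sigma_j)$ consists of $4m$ cells of level $m$ and, for each $j\le i<m$, at most $8i$ admissible cells of level $i+1$. The oscillation of $F_m(X)$ on it is thus at most $c\Lambda_mK^\gamma j\tau_j^\beta$. Consequently the oscillation on every cell of level $j\ge j_0$ is at most $c\Lambda_mK^\gamma\tau_j^\alpha$. A coarser cell is a union of at most $2^{j_0}$ cells of level $j_0$. With $\Theta_m=2^{j_0}\Lambda_m\Lambda_n$, we obtain
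\begin{equation}\label{holder}
\|F_m(X)\|_\alpha+\|F_n(X)\|_\alpha\le c\Theta_mK^\gamma.
\end{equation}

\Step4{Comparison of the sums.}
Put $\nu=\min(\alpha/2,\varrho)$, $j=\lfloor\nu m\rfloor$ and $R=\Theta_mK(1+[z]_{\alpha,[0,t]})$. Then $(\tau_m/\tau_j)^\alpha\le\tau_j$ and $\tau_m^\varrho\le\tau_j$. We claim that
\begin{equation}\label{rate}
\|F_n(X)(t)-F_m(X)(t)\|\le c\Theta_mR\,\tau_j^{\alpha/2}.
\end{equation}
If $j<j_0$, this follows from \eqref{holder}, because $\Theta_m\tau_j\ge1$.

Let $j\ge j_0$. By \eqref{holder}, the regularity of $\mathcal T$ and the analyticity of $T$,
\[
\|X(r)-X(s)\|\le c\Theta_mK\big(|r-s|/\tau_j\big)^\alpha\qquad(r,s\ge\tau_j).
\]
Let $I$ be admissible of level $j$, and let $s\in I\cap[0,t]$. The points $[s]_m$ and $[s]_n$ lie in $I$ and differ by at most $\tau_m$. The values of $z+Y_I$ at these points therefore differ by at most $cR\tau_j$. Hence $\|g_n(Y_I)-g_m(Y_I)\|\le cR\tau_j^\gamma$ on $I\cap[0,t]$.

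Apply Lemma \ref{union} to this difference, and apply \eqref{chain} for both $m$ and $n$. The increment of $F_n(X)-F_m(X)$ over $I\cap[0,t]$ is then at most $c\Theta_mR\tau_j^{1+2\alpha}$. There are at most $1/\tau_j$ such cells. By \eqref{holder}, the interval $[0,\sigma_j)$ contributes at most $cR\sigma_j^\alpha$. This proves \eqref{rate}.

Finally, \eqref{holder} and \eqref{rate} give the proposition with $\kappa=\nu\alpha/4$ and $\Lambda_{n,K}=c\big(\Theta_n+\sum_{m=1}^n2^{-\kappa m}\Theta_m^2\big)$.
\end{proof}

\subsection{Proof of the existence theorem}

For a number $\Gamma$, let $Z_u(\Gamma)=Z_u(\Gamma,\omega)$ be the set of paths that solve \eqref{sys} at $\omega$ and satisfy \eqref{bounds} for all $m$. The next lemma is also used in Section \ref{sec:co}. It needs no bound on the controls near time $1$.

\begin{lemma}\label{closure}
Fix $\omega$. Let $u_k,u\in L^2(J,\mathbb U)$ with $u_k=u$ on $[0,t_k]$, where $t_k\to1$. Suppose that $(\vartheta_k,F_k,u_k)$ satisfies \eqref{eq}, and satisfies \eqref{bounds} with constant $\Gamma_k$ for $m\le n_k$, where $\Gamma_k\to\Gamma<\infty$ and $n_k\to\infty$. Then there is $\vartheta\in Z_u(\Gamma)$ such that $\vartheta_k-z_{u_k}\to\vartheta-z_u$ uniformly along a subsequence.
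\end{lemma}

\begin{proof}
We have $X_k:=\vartheta_k-z_{u_k}=\mathcal RG_k$ with $G_k$ bounded in $C^\alpha$ and $G_k(0)=h(\vartheta_k)+F_k(0)$. Note that $F_k(0)\to0$ by \eqref{bounds}. By Lemma \ref{linear}, along a subsequence $X_k$ converges pointwise on $(0,1]$ and $X_k-T(\cdot)G_k(0)$ converges uniformly. Thus $\vartheta_k$ converges pointwise on $(0,1)$, and $h(\vartheta_k)$ converges by dominated convergence. Hence $X_k$ converges uniformly to some $X$.

Put $\vartheta=z_u+X$. Then $h(\vartheta_k)\to h(\vartheta)$, $f(\cdot,\vartheta_k)\to f(\cdot,\vartheta)$ in $L^2$, and $S_m(\vartheta_k)\to S_m(\vartheta)$ uniformly for each $m$. The second bound in \eqref{bounds} now shows that $F_k(t)$ is a Cauchy sequence for each $t<1$. By the first bound, $F_k$ converges in $C^{\alpha/2}(J,\HH)$ to some $F$. The bounds \eqref{bounds} pass to the limit for $t<1$, and hold at $t=1$ by continuity. Equation \eqref{eq} passes to the limit by Lemma \ref{linear} with exponent $\alpha/2$.
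\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
We discretize the stochastic integral, solve the resulting problem path by path, and pass to the limit.

\Step1{Schauder's theorem for fixed $\omega$ and $n$.}
Let $E$ be the space of bounded continuous maps $(0,1]\to\HH$, with norm $\sup_t t\|\vartheta(t)\|$. For $\vartheta\in E$, set $\vartheta(0):=h(\vartheta)$ and
\[
\Psi\vartheta=z_u+\mathcal R\big(h(\vartheta)+1*f(\cdot,\vartheta)+S_n(\vartheta)\big).
\]
The argument of $\mathcal R$ stays in a bounded subset of $C^\alpha$. It depends continuously on $\vartheta$, since convergence in $E$ implies pointwise convergence. By Lemma \ref{linear}, $\Psi$ is continuous, and its range is uniformly bounded and relatively compact in $E$. Schauder's theorem gives a fixed point $\vartheta_n$. It is continuous on $J$ and satisfies \eqref{eq} with $F=S_n(\vartheta_n)$.

\Step2{Bounds independent of $n$ and $u$.}
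Use Proposition \ref{key} with $z=z_u$. The variable
\[
\Lambda_n^*=\sum_{k\ge0}2^{-k(1-\gamma)/2}\Lambda_{n,2^k}
\]
has moments bounded independently of $n$ and $u$. By Lemma \ref{linear}(i), there is $c_2\ge1$ such that $\vartheta_n-z_u\in\mathcal S_{n,K}$ whenever $K\ge c_2(1+\|S_n(\vartheta_n)\|_\alpha)$. Take the least such power of two. By \eqref{key1},
\[
K\le2c_2\big(1+\Lambda_n^*K^{(1+\gamma)/2}\big),\qquad\text{so}\qquad K\le c(\Lambda_n^*)^{2/(1-\gamma)}.
\]
By \eqref{key1}, \eqref{key2} and \eqref{zu}, the pair $(\vartheta_n,S_n(\vartheta_n))$ satisfies \eqref{bounds} for $m\le n$ with the constant $\Gamma_n=c(\Lambda_n^*)^{1+4/(1-\gamma)}$.

\Step3{The limit.}
Put $\Gamma_u=\liminf_n\Gamma_n$. By Fatou's lemma, its moments are bounded independently of $u$. For almost every $\omega$, apply Lemma \ref{closure} along a subsequence that realizes the lower limit. This shows that $Z_u(\Gamma_u(\omega),\omega)$ is not empty. The maps occurring in \eqref{eq} and \eqref{bounds} are jointly measurable in $(\omega,\vartheta)$, and it suffices to check these relations at rational times. The graph of $\omega\mapsto Z_u(\Gamma_u(\omega),\omega)$ is therefore measurable. A measurable selection is the required solution.
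\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{sharp}
Let $Ae_k=-\lambda_ke_k$ for an orthonormal basis $(e_k)_{k\ge1}$, with $\lambda_k\asymp k^{1/b}$ and $0<b<1$. Let $\Pi(t)=\theta(t)A$ for any $\theta\in C^1(J)$, and let $W$ be a standard real Brownian motion. There are bounded continuous $f,\zeta$, and a coefficient $g$ satisfying (H2) with $\gamma=(1+b)/2$ and $\varrho=\gamma/2$, such that for almost every $\omega$ no path solves \eqref{sys} with $u=0$.
\end{theorem}

\begin{proof}
Subscripts $k,l$ on $x,\vartheta,f,\zeta,h,F$ denote coordinates. Coordinates of $f$ and $\zeta$ that are not specified below are zero. We take
\[
g(t,x)=e_1+\sum_{j\ge1}\varphi_j(t,x)\,e_2
\]
with scalar functions $\varphi_j$. Any solving path satisfies
\begin{equation}\label{coord}
\vartheta_k=h_k(\vartheta)+1*\big(-\lambda_k\vartheta_k-\lambda_k\theta*\vartheta_k+f_k(\cdot,\vartheta)\big)+F_k,
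\end{equation}
with $F_1=W$ and $F_k=0$ for $k\ge3$.

\Step1{The initial state records the noise.}
By \eqref{coord}, $\vartheta_1$ is the solution $w$ of $w+\lambda_1\,1*(w+\theta*w)=W$. The numbers
\[
\xi_i=\int_0^1s^i\tanh w(s)\dd s\in[-1,1],\qquad i\ge0,
\]
determine $w$, and hence $W$. Thus $\xi=(\xi_i)$ generates $\mathcal F_1$ up to null sets. For $l=2i+3$, put $\varepsilon_l=2^{-l}/(1+\lambda_l)$ and $\pi_i(x)=\max(-1,\min(1,x_l/\varepsilon_l))$, and define
\[
\zeta_l(s,x)=\varepsilon_ls^i\tanh x_1,\qquad f_l(t,x)=\lambda_l\varepsilon_l\Big(1+\int_0^t\theta\Big)\pi_i(x).
\]
The constant $\varepsilon_l\xi_i$ solves the $l$th equation \eqref{coord}, and it is the only solution by Gronwall's lemma. So the continuous map $\pi=(\pi_i):\HH\to[-1,1]^{\mathbb N}$ satisfies $\pi(\vartheta(t))=\xi$ for all $t$.

\Step2{The noise coefficient.}
Let $\delta_j$ be negative powers of two, to be chosen in Step 4. Put $r_j=\delta_j/j$, and let $N_j$ be the power of two in $(\delta_j^{-b}/2,\delta_j^{-b}]$. We require $N_1\ge2$, $N_{j+1}\ge2N_j$ and $\delta_{j+1}\le\delta_j/2$. Let $P_j$ be the projection on the span of the $e_k$ with $k$ even and $2N_j\le k<4N_j$. These spaces are mutually orthogonal. We identify the $j$th one with $\mathbb R^{N_j}$, and drop the index $j$ from $\delta,r,N$.

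Let $\Sigma_j\subset\{-1,1\}^N$ be a maximal set with pairwise Euclidean distances at least $\sqrt N/2$. Every sign vector is within $\sqrt N/2$ of $\Sigma_j$. For a standard Gaussian vector $\eta$ in $\mathbb R^N$, this gives
\begin{equation}\label{code}
\E\max_{s\in\Sigma_j}\langle s,\eta\rangle\ge\sqrt{2/\pi}\,N-N/2\ge N/4.
\end{equation}
Divide $J$ into intervals of length $\delta$, and divide the second half of each into $N$ slots of length $\ell=\delta/(2N)$. For $s\in\Sigma_j$, let $\psi_s$ vanish on the first halves, and on each $i$th slot let it equal $s_i$ times the tent function of height one. Define
\[
\varphi_j(t,x)=r^\gamma\sum_{s\in\Sigma_j}\psi_s(t)\Big(1-\frac4r\Big\|P_jx-\frac{rs}{\sqrt N}\Big\|\Big)^+.
\]
At most one term is nonzero at any point, and $\ell\ge r^2/2$. Hence $|\varphi_j|\le r_j^\gamma$ and
\[
|\varphi_j(t,x)-\varphi_j(t',x')|\le cr_j^\gamma\min\Big(1,\frac{\|x-x'\|}{r_j}+\frac{|t-t'|}{r_j^2}\Big).
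\]
Since $r_{j+1}\le r_j/2$ and $0<\gamma<1$, summing over $j$ gives (H2) with $\varrho=\gamma/2$.

\Step3{The drift selects the best trajectory.}
Let $\mathbf s=(s^1,\dots,s^{1/\delta})\in([-1,1]^N)^{1/\delta}$. Let $y_j(\cdot;\mathbf s)$ be the $C^1$ path in $P_j\HH$ that starts at $0$, equals $rs^i/\sqrt N$ on the second half of the $i$th interval, and interpolates on the first halves with a fixed smooth profile. Since $\|AP_j\|\le c/\delta$, the function
\[
v_j=y_j'-Ay_j-\theta*Ay_j
\]
is continuous in $(t,\mathbf s)$ and satisfies $\|v_j\|\le cr/\delta=c/j$.

Let $\mathbf s_j^*$ be a measurable maximizer of $\int_0^1\varphi_j(t,y_j(t;\mathbf s))\dd W(t)$ over the finite set $\Sigma_j^{1/\delta}$, and let $B_j^*$ be the maximum. The integrals of the tent functions are independent Gaussian variables of variance $\ell/3$. By \eqref{code} and $\gamma=(1+b)/2$,
\[
\E B_j^*\ge\frac{r^\gamma}\delta\sqrt{\frac\ell3}\,\frac N4\ge c'j^{-\gamma}
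\]
with $c'>0$. The variance of a maximum of jointly Gaussian variables is at most their largest variance, so $\operatorname{Var}B_j^*\le r_j^{2\gamma}$. Thus $\sum_j\E|B_j^*-\E B_j^*|<\infty$, and
\begin{equation}\label{diverge}
\sum_jB_j^*=+\infty\quad\text{almost surely.}
\end{equation}

By Step 1, $\mathbf s_j^*$ is almost surely a Borel function of $\xi$. The theorems of Lusin and Tietze give a continuous map $\Xi_j:[-1,1]^{\mathbb N}\to([-1,1]^N)^{1/\delta}$ with $\PP(\Xi_j(\xi)\ne\mathbf s_j^*)\le2^{-j}$. Set
\[
P_jf(t,x)=v_j\big(t;\Xi_j(\pi(x))\big).
\]
These terms are orthogonal and bounded by $c/j$, so $f$ is bounded and continuous. By \eqref{coord} and Step 1, every solving path satisfies $P_j\vartheta=y_j(\cdot;\Xi_j(\xi))$.

\Step4{The It\^o sums diverge.}
Let $B_{j,m}$ be the It\^o sum of level $m$, over $J$, of $t\mapsto\varphi_j(t,y_j(t;\Xi_j(\xi)))$. For every solving path,
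\[
\langle S_m(\vartheta)(1),e_2\rangle=\sum_jB_{j,m}.
\]
Each integrand is Lipschitz in $t$, so $B_{j,m}$ has a finite limit $B_{j,\infty}$ as $m\to\infty$. By the Borel--Cantelli lemma, almost surely $B_{j,\infty}=B_j^*$ for all large $j$.

We now fix the scales inductively. Once $\delta_1,\dots,\delta_i$ are chosen, take $m_i>m_{i-1}$ such that
\[
\PP\Big(\sup_{m\ge m_i}\sum_{j\le i}|B_{j,m}-B_{j,\infty}|>1\Big)\le2^{-i}.
\]
Then take $\delta_{i+1}$ so small that the requirements of Step 2 hold and $r_{i+1}^\gamma\le2^{-m_i}$.

Let $m_i\le m<m_{i+1}$. The terms with $j\ge i+2$ contribute at most
\[
2^{m+1}\|W\|_\infty\sum_{j\ge i+2}r_j^\gamma\le c\|W\|_\infty.
\]
For $j=i+1$, outside an event of probability $2^{-j}$, $B_{j,m}$ is one of at most $2^{N/\delta}$ fixed centered Gaussian variables of variance at most $r^{2\gamma}$. The largest of their moduli has mean at most $cr^\gamma\sqrt{N/\delta}\le c$. By \eqref{diverge}, the sum of the terms with $j\le i$ tends to $+\infty$. Hence $\sum_jB_{j,m}\to+\infty$ in probability. This sequence is then almost surely unbounded, so almost surely there is no solving path.
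\end{proof}

\begin{remark}
The sums diverge in probability along the whole sequence, so passing to a fixed subsequence of partitions does not restore existence. Also, the construction uses only $0\le\lambda_k\le ck^{1/b}$, and Definition \ref{mild} makes sense for every analytic semigroup. For the Dirichlet Laplacian on a bounded domain of dimension at least two, Weyl's law therefore gives a counterexample for every $\gamma<1$.
\end{remark}

\section{Approximate controllability results}\label{sec:co}

\begin{definition}
System \eqref{sys} is \emph{approximately controllable} on $J$ if, for every $\xi\in L^2(\Omega,\mathcal F_1;\HH)$ and $\varepsilon>0$, there are $u\in L^2_{\mathcal F}(J,\mathbb U)$ and a corresponding mild solution $\vartheta$ with $\E\|\vartheta(1)-\xi\|^2<\varepsilon$.
\end{definition}

We use the following deterministic hypothesis. Without memory, it is Mahmudov's condition for linear stochastic systems \cite{Mah}.
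\begin{enumerate}
\item[\textbf{(H3)}] For every $\delta\in(0,1]$, the set $\{(\Re*\mathsf Cv)(\delta):v\in L^2(0,\delta;\mathbb U)\}$ is dense in $\HH$.
\end{enumerate}

\begin{lemma}\label{late}
Assume (H3) and let $t_0<1$. The variables $z_v(1)$, where $v\in L^2_{\mathcal F}(J,\mathbb U)$ vanishes on $[0,t_0]$, are dense in $L^2(\Omega,\mathcal F_1;\HH)$.
\end{lemma}

\begin{proof}
Since $W$ is continuous, the finite sums $\sum_i\mathbf 1_{\Omega_i}x_i$ with all $\Omega_i$ in some $\mathcal F_t$, $t_0<t<1$, are dense. By (H3), there are deterministic controls $v_i$ supported in $[t,1]$ with $z_{v_i}(1)$ arbitrarily close to $x_i$. The control $\sum_i\mathbf 1_{\Omega_i}v_i$ is adapted.
\end{proof}

\begin{theorem}\label{control}
Under (R1) and (R2), the following statements are equivalent.
\begin{enumerate}
\item[(a)] Hypothesis (H3) holds.
\item[(b)] System \eqref{sys} is approximately controllable for all $f,\zeta,g$ that satisfy (H1) and (H2) with $\gamma>(1+b)/2$.
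\end{enumerate}
\end{theorem}

We will correct the state just before time $1$. The difficulty is that this correction changes $h(\vartheta)$, so the solution being corrected may disappear. We avoid this by starting from a control whose set of terminal values is almost minimal, in the spirit of Fort's essential fixed points \cite{For}.

\begin{proof}
Assume (a) and fix a target $\xi$. Let $\Gamma>1$ and $\eta\in(0,1)$ be numbers. In this proof, $c$ does not depend on $\Gamma$, $\eta$ or the control.

\Step1{An almost extremal control.}
For a control $u$, put
\[
E_u=\{\vartheta(1)-z_u(1):\vartheta\in Z_u(\Gamma)\},\qquad d_u(x)=\min\big(1,\operatorname{dist}(x,E_u)\big),
\]
with $d_u=1$ if $E_u$ is empty. The function $d_u$ is $1$-Lipschitz in $x$, and it is measurable in $\omega$ by measurable projection. By Lemma \ref{linear}(ii), all the sets $E_u(\omega)$ lie in one deterministic compact set. Let $x_1,\dots,x_N$ be an $\eta$-net of that set. The functional $V(u)=\sum_i\E d_u(x_i)$ is bounded by $N$, so we can fix $u$ with $V(u)>\sup V-\eta$.

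Let $\vartheta$ be the solution given by Theorem \ref{exist} for $u$, and put $y=\vartheta(1)-z_u(1)$. Then $\|y\|\le c(1+\Gamma_u)$. Moreover, $y\in E_u$ on $\Omega_0=\{\Gamma_u\le\Gamma\}$, and $\PP(\Omega_0^c)\le c/\Gamma$.

\Step2{A late correction.}
By Lemma \ref{late}, there are controls $u_k$, equal to $u$ on $[0,1-1/k]$, such that $z_{u_k}(1)\to\xi-y$ in $L^2(\Omega,\HH)$. By Lemma \ref{closure}, almost surely
\[
\liminf_kd_{u_k}(x_i)\ge d_u(x_i),\qquad1\le i\le N.
\]
Hence $\E(d_u(x_i)-d_{u_k}(x_i))^+\to0$. Since $V(u_k)-V(u)<\eta$, we can fix $k$ with
\[
\sum_i\E\big(d_{u_k}(x_i)-d_u(x_i)\big)^+\le2\eta,\qquad\E\|z_{u_k}(1)+y-\xi\|^2\le\eta.
\]
On $\Omega_0$, some $x_i$ is within $\eta$ of $y$, and $d_u(x_i)\le\eta$ for this $i$. Therefore
\[
d_{u_k}(y)\le2\eta+\sum_i\big(d_{u_k}(x_i)-d_u(x_i)\big)^+\quad\text{on }\Omega_0.
\]
By Markov's inequality, the event $\Omega_1=\{d_{u_k}(y)<\sqrt\eta\}$ satisfies $\PP(\Omega_1^c)\le4\sqrt\eta+c/\Gamma$.

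\Step3{The controlled solution.}
On $\Omega_1$, select measurably a path $\tilde\vartheta\in Z_{u_k}(\Gamma)$ such that $\tilde y=\tilde\vartheta(1)-z_{u_k}(1)$ is within $\sqrt\eta$ of $y$. On $\Omega_1^c$, let $\tilde\vartheta$ be the solution given by Theorem \ref{exist} for $u_k$, and define $\tilde y$ in the same way. Since Definition \ref{mild} is pathwise, $\tilde\vartheta$ is a mild solution. The fourth moments of $\Gamma_u$ and $\Gamma_{u_k}$ are bounded independently of the controls, so
\[
\E\|\tilde\vartheta(1)-\xi\|^2\le2\eta+2\E\|\tilde y-y\|^2\le4\eta+c\big(\sqrt\eta+1/\Gamma\big)^{1/2}.
\]
Taking $\Gamma$ large and $\eta$ small proves (b).

\Step4{Necessity.}
If (H3) fails, there are $\delta>0$ and a unit vector $e$ such that $\mathsf C^*\Re^*(t)e=0$ for almost every $t\in[0,\delta]$. Then $\langle z_u(1),e\rangle$ is $\mathcal F_{1-\delta}$-measurable for every control. Take $f=\zeta=0$ and the constant coefficient $g=\langle\cdot,y_0\rangle e$, where $\langle\mathcal Qy_0,y_0\rangle=1$. The only solution is $\vartheta(t)=z_u(t)+\int_0^t\Re(t-s)e\dd\langle W(s),y_0\rangle$. For every deterministic $\xi$, conditioning on $\mathcal F_{1-\delta}$ gives
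\[
\E\|\vartheta(1)-\xi\|^2\ge\int_0^\delta\langle\Re(t)e,e\rangle^2\dd t>0.
\]
So (b) fails, even for deterministic targets.
\end{proof}

\section{Example}\label{sec:exa}

Let $O\subset(0,1)$ have positive measure, let $\theta\in C^1(J)$, and let $W$ be a real Brownian motion. Consider the heat equation with memory
\begin{equation}\label{heat}
\begin{cases}
\mathrm dy=\Big[y_{xx}+\displaystyle\int_0^t\theta(t-s)y_{xx}(s,x)\dd s+\mathbf 1_Ou+f_0(t,y)\Big]\mathrm dt+g_0(t,y)\dd W(t),\quad x\in(0,1),\\[2mm]
y(t,0)=y(t,1)=0,\qquad y(0,x)=\displaystyle\int_0^1\zeta_0(s,y(s,x))\dd s.
\end{cases}
\end{equation}
Assume that $f_0,\zeta_0:J\times\mathbb R\to\mathbb R$ are bounded Carath\'eodory functions. Assume that $g_0$ is bounded, H\"older in $t$, and H\"older in $y$ with exponent $\gamma>3/4$, each uniformly in the other variable. This includes the coefficients of the example in \cite{Ly},
\[
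f_0=\frac{ty}{2(1+y^2)},\qquad g_0=\frac y{(1+e^t)(1+y^2)},\qquad\zeta_0=2t^2\cos(y/t),
\]
and also non-Lipschitz coefficients such as $g_0=\min(1,|y|^{4/5})$.

Take $\HH=\mathbb U=L^2(0,1)$, and let $A$ be the Dirichlet Laplacian, with eigenvalues $-k^2\pi^2$ and eigenvectors $e_k=\sqrt2\sin(k\pi x)$. Then (R1) holds with $b=1/2$, and (R2) holds with $\Pi=\theta A$. Hypothesis (H1) follows from dominated convergence, and (H2) from Jensen's inequality.

We check (H3). The operators $\Re(t)$ are diagonal, hence self-adjoint. So we must show that $e=0$ if $\mathbf 1_O\Re(t)e=0$ on $[0,\delta]$. Extend $\theta$ to a compactly supported $C^1$ function on $[0,\infty)$. The resolvent operator is then exponentially bounded \cite{Gri}, and for large real $\lambda$ its Laplace transform is
\[
\widehat\Re(\lambda)=\frac1{1+\hat\theta(\lambda)}(\mu-A)^{-1},\qquad\mu=\frac\lambda{1+\hat\theta(\lambda)}.
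\]
Since $\mu/\lambda\to1$, we get $\mathbf 1_O(\mu-A)^{-1}e=O(e^{-\delta\mu/2})$ as $\mu\to+\infty$. A bounded continuous function whose Laplace transform decays at this rate vanishes on $[0,\delta/2]$; see \cite[Lemma 4.1.1]{Paz}. Hence $\mathbf 1_OT(t)e=0$ on that interval, and for all $t>0$ by analyticity. Uniqueness of Dirichlet series gives $\langle e,e_k\rangle\mathbf 1_Oe_k=0$ for every $k$, so $e=0$.

By Theorems \ref{exist} and \ref{control}, system \eqref{heat} has a mild solution for every adapted control and is approximately controllable. By Theorem \ref{sharp}, existence can fail at $\gamma=3/4$ with the same operators $A$ and $\Pi$. The coefficients of that counterexample are general maps on $L^2(0,1)$. We do not claim that $3/4$ is optimal for the pointwise coefficients in \eqref{heat}.

\section{Conclusion}

Under (R1) and (R2), Schauder's theorem does lead to solutions of \eqref{sys} with bounded continuous $f$ and $\zeta$. The solutions must be allowed to anticipate, and the bounded, time-H\"older noise coefficient needs a H\"older exponent above $(1+b)/2$ in the state. For $0<b<1$ this condition cannot be relaxed to equality. Under (H3), adapted controls still give approximate controllability. We have not treated unbounded coefficients, or the optimal exponent for pointwise coefficients and in finite dimension.

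\end{document}
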